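# Laslett's line segment problem under a Boolean cover: a phase transition at half exposure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractures in a rock surface are mapped exactly within an $n\times n$ square, but an independent random cover leaves only a fraction $p$ of the rock exposed. Distinct fractures may be collinear, so we cannot tell which visible pieces belong together. We ask how well the entire length distribution can be estimated in the uniform norm. The fracture process may be any stationary process that satisfies moment conditions and whose empirical length distribution would converge at the parametric rate $1/n$ without the cover. For a Boolean cover with bounded convex grains, the minimax rate is $1/n$ when $p>1/2$. When $p\le 1/2$ it is $n^{-p/(1-p)}$, up to logarithmic factors. The estimator links no pieces. It passes the visible fracture tips through a counter with a random dead time, which turns the dependent censoring into exactly independent thinning. The threshold $1/2$ also holds for every cover of known law that is a local monotone function of a Poisson process and has a boundary of zero area.

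*Keywords:* Boolean model; line segment process; minimax rate; missing data; population recovery

## 1. Introduction

A geologist who maps the fractures in an outcrop is particularly interested in the long ones, because they connect the network through which water flows. These are also the hardest to measure. A long fracture disappears under soil or vegetation many times, and when a trace emerges on the far side of a covered patch it may or may not be the same fracture. Even perfect alignment does not decide the matter, since joints often lie in rows separated by bridges of intact rock (Einstein *et al.* 1983).

The estimation of segment lengths through a window goes back to Laslett (1982). For Poisson processes, the nonparametric maximum likelihood estimator was studied by Wijers (1995; 1997) and van der Laan (1996), and for a window consisting of two intervals by van der Laan (1998). Gill and Keiding (2010) and Pawlas and Zikmundová (2019) review these and other estimators.

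Van Zwet (2004) took up the case of an irregular window, a process that is merely stationary and ergodic, and pieces that cannot be linked. He treated the pieces as independent and proved consistency for the mean length, and for the length distribution $F$ on a fixed interval $[0,\tau]$. His likelihood depends on $F$ only through its mean and its values below the longest chord of the window. This leaves open whether the rest of $F$ can be recovered without linking, and at what cost.

We answer this question for the standard model of a random cover, the Boolean model with bounded convex grains. Suppose the map is an $n\times n$ square and the exposed fraction is $p$. Over the class of fracture processes defined in Section 2, the minimax value of $\mathrm E\sup_{x\ge0}|\hat F(x)-F(x)|$ is

$$
n^{-\min\{1,\;p/(1-p)\}+o(1)} .
$$

For $p>1/2$ it is exactly of order $1/n$, the inverse square root of the area. Thus, if more than half of the rock is exposed, all of $F$ can be estimated at the same rate as if nothing were hidden. This holds although the chance of seeing a fracture whole decays exponentially with its length. If less than half is exposed, no estimator attains that rate. The exponent does not depend on the sizes or shapes of the grains.

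The exponent is known from *lossy population recovery*, where one estimates the probability of a binary string from samples whose bits are erased independently (Dvir *et al.* 2012; Moitra and Saks 2013). Polyanskiy *et al.* (2017) found the sharp exponent and the transition at $1/2$ for that problem; see also De *et al.* (2017). Antunes and Pipiras (2011) studied the inversion of independent thinning for renewal processes.

In our problem the erasures are dependent, since one grain can hide several fracture tips. The strength of the dependence is governed by the positions of the hidden tips, which we do not know. The main new step is a randomized counting rule that removes this dependence exactly, for every configuration of tips, while looking only at the visible ones.

Section 3 constructs the estimator, and Section 4 proves its rate. Section 5 gives the lower bound. It also shows that some assumption on the cover beyond ergodicity is needed, however close $p$ is to one.

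## 2. Notation and the estimation problem

For $\theta\in(-\pi/2,\pi/2)$ put $e_\theta=(\cos\theta,\sin\theta)$. The fractures form a stationary process $\Phi=\{(S_i,X_i,\Theta_i)\}$. Fracture $i$ is the closed segment from its *left tip* $S_i$ to its *right tip* $S_i+X_ie_{\Theta_i}$, where $X_i>0$. Fractures may cross and may be collinear, but collinear fractures are disjoint. The intensity $\lambda$ and the length distribution $F$ are defined by

$$
\mathrm E\,\#\{i:S_i\in B,\ X_i\le x\}=\lambda|B|F(x).
$$

We write $\mu$ for the mean of $F$, $\bar F=1-F$, and $\|\cdot\|$ for the uniform norm on $[0,\infty)$.

The exposed rock is a stationary random open set $\mathcal W$, independent of $\Phi$, with

$$
p=\mathrm P(0\in\mathcal W)\in(0,1),\qquad q=1-p,\qquad \mathrm P(0\in\partial\mathcal W)=0 .
$$

Let $B_n=(-n/2,n/2)^2$. The *map* shows $\mathcal W\cap B_n$ and the pieces of fractures inside it, without labels. The map is exact, so we can see whether two pieces are collinear.

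We consider two kinds of cover. Let $\Pi$ be a Poisson process on $\mathbb R^2\times\mathbb M$ with intensity $\mathrm dz\otimes\rho$, where $\rho$ is a finite measure on a Polish mark space $\mathbb M$. Let $\Pi_z$ be the part of $\Pi$ located within distance $1/2$ of $z$, translated by $-z$. The radius $1/2$ merely fixes the unit of length.

- The cover is *monotone* if $\mathcal W=\{z:\Pi_z\in\mathcal E\}$ for a measurable set $\mathcal E$ of configurations that is closed under deleting points.
- The cover is *Boolean* if the marks are convex bodies $\Xi$ inside the closed disc of radius $1/2$ about the origin, and $\mathcal W$ is the complement of $\bigcup_{(z,\Xi)\in\Pi}(z+\Xi)$.

Boolean covers are monotone. Other monotone covers are obtained by allowing non-convex grains, or by requiring several grains to hide a point.

Let $T$ be the number of tips in $B_1$, counted with multiplicity. Put

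$$
G_n(x)=\#\{i:S_i\in B_n,\ X_i>x\}.
$$

We denote by $\mathcal C(M)$ the class of processes $\Phi$ for which

$$
\lambda\ge 1/M,\qquad \lambda\mu\le M,\qquad \mathrm E\,T^{10}\le M, \tag{1}
$$

$$
\mathrm E\,\|G_n-\lambda n^2\bar F\|\le Mn\quad\text{for all real } n\ge1 . \tag{2}
$$

Condition (2) says that the parametric rate would be attained if nothing were hidden. It is our only assumption on dependence. Rows of collinear fractures may be infinite, and length may depend on orientation. Every Poisson segment process with $0<\lambda<\infty$ and $\mu<\infty$ belongs to some $\mathcal C(M)$.

Our problem is to find the order of

$$
\mathcal R_n=\inf_{\hat F}\ \sup_{\Phi\in\mathcal C(M)}\mathrm E\,\|\hat F-F\| ,
$$

where $\hat F$ is a function of the map. We allow randomized estimators. By Jensen's inequality, averaging over the randomization does not increase the risk.

The law of the cover is taken as known, except in Section 4.3. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and $M$. We set

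$$
\delta_n=\begin{cases} n^{-1}, & p>1/2,\\ n^{-p/q}(\log n)^5, & p\le 1/2.\end{cases}
$$

## 3. An estimator that does not link

### 3.1. Counters

Condition on $\Phi$, and fix a fracture with left tip $z_0\in B_n$ and orientation $\theta$. Among the right tips of the fractures on its line, list those that lie in $B_n$ to the right of $z_0$:

$$
z_j=z_0+t_je_\theta,\qquad 0=t_0<t_1<\dots<t_\nu .
$$

If the fracture ends in $B_n$, its length is $t_1$. Otherwise $\nu=0$ and we put $t_1=\infty$. When $z_0$ is exposed, the map shows the exposed $z_j$ but not their indices. From these we wish to estimate $\mathbf 1\{x<t_1\}$.

A *counter* starts at an exposed $z_0$, passes the exposed $z_j$ from left to right, and counts some of them. Let $N(x)$ be the number of counted tips with $t_j\le x$. Our counters have two properties.

**(C1)** The decisions about $z_1,\dots,z_j$ are determined by $\Pi_{z_0},\dots,\Pi_{z_j}$ and auxiliary random variables. These variables are drawn independently for different fractures.

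**(C2)** An exposed tip that is not counted lies at most a distance $1$ to the right of $z_0$ or of a counted tip.

We will pair the counter with weights $w_0,w_1,\dots$ such that

$$
|w_k|\le A(1+k)^{-4}, \tag{3}
$$

$$
\big|\mathrm E(w_{N(x)}\mid z_0\in\mathcal W)-\mathbf 1\{x<t_1\}\big|\le b \tag{4}
$$

for all $x\ge0$ and all configurations $t_1,\dots,t_\nu$.

### 3.2. Boolean covers: a random dead time

For a Boolean cover, define

$$
r(t)=\mathrm P(te_\theta\in\mathcal W\mid 0\in\mathcal W)=p\exp\int|\Xi\cap(\Xi+te_\theta)|\,\rho(\mathrm d\Xi).
$$

This function is continuous, and it is non-increasing because the grains are convex. Also $r(0)=1$, and $r(t)=p$ for $t\ge1$. Hence

$$
D_0(t)=\frac{p}{r(t)},\qquad D_1(t)=\frac pq\cdot\frac{1-r(t)}{r(t)} \tag{5}
$$

are distribution functions on $[0,1]$.

The *dead-time counter* draws $Z$ from $D_0$ and counts the first exposed tip at distance at least $Z$ from $z_0$. After each count it draws a fresh $Z$ from $D_1$. It then counts the first later exposed tip at distance at least $Z$ from the one just counted. Properties (C1) and (C2) are immediate.

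**Lemma 1.** *Suppose the cover is Boolean and $\nu\ge1$. Given $z_0\in\mathcal W$, the set of indices counted by the dead-time counter is distributed as an independent $p$-thinning of a random subset of $\{1,\dots,\nu\}$ that always contains $1$.*

*Consequently, for any $\nu\ge0$, $N(x)$ is distributed as $\mathrm{Bin}(K(x),p)$ for a random integer $K(x)$ that vanishes if and only if $x<t_1$.*

*Proof.* A convex grain that contains points of the line on both sides of $z_i$ also contains $z_i$. So, given $z_i\in\mathcal W$, the exposures to the left and to the right of $z_i$ depend on disjoint parts of $\Pi$ and are independent. In the language of Kingman (1972), exposure along the line is regenerative.

The event that the counter follows a given path and arrives at $i$ implies $z_i\in\mathcal W$. It involves no exposure to the right of $z_i$. Thus the counted indices form a Markov chain, stopped when no further tip is counted. Let $f$ be its initial row vector and $\Gamma$ its strictly upper triangular transition matrix.

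Let $R$ be the upper triangular $\nu\times\nu$ matrix with entries $r_{ij}=r(t_j-t_i)$ for $i\le j$. Let $U$ be the upper triangular matrix with ones on and above the diagonal, and let $u=(1,0,\dots,0)$.

Decompose the event that $z_j$ is exposed and lies beyond the current dead time according to the next tip counted. Starting from $z_0$ and from a counted $z_i$, respectively, this gives

$$
\sum_{l\le j}f_l\,r_{lj}=r(t_j)D_0(t_j)=p,
$$

$$
\sum_{i<l\le j}\Gamma_{il}\,r_{lj}=r_{ij}D_1(t_j-t_i)=\frac pq(1-r_{ij}).
$$

In matrix form,

$$
fR=p\,uU,\qquad \Gamma R=\frac pq(U-R). \tag{6}
$$

Now define a strictly upper triangular matrix $Q$ by

$$
Q_{ij}=(r_{i,j-1}-r_{ij})/q,\qquad i<j .
$$

Its entries are non-negative, and its row sums are $(1-r_{i\nu})/q\le1$. So $Q$ is the transition matrix of a stopped Markov chain. Telescoping gives $qQU=U-R$, that is, $R=(I-qQ)U$. We substitute this in (6) and cancel $U$ to obtain

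$$
f=p\,u\sum_{k\ge0}(qQ)^k,\qquad \Gamma=pQ\sum_{k\ge0}(qQ)^k .
$$

Run the $Q$-chain from state $1$ and retain each visited state independently with probability $p$. The retained states form a chain with precisely this initial vector and transition matrix, the index $k$ being the number of states skipped. This proves the first claim. For the second, let $K(x)$ be the number of visited states $j$ with $t_j\le x$. □

Since $\mathrm E\,y^{\mathrm{Bin}(K,p)}=(q+py)^K$, the alternating weights

$$
w_k=(-q/p)^k \tag{7}
$$

satisfy (4) with $b=0$. Weights of this kind go back to Good and Toulmin (1956), and were used for population recovery by Dvir *et al.* (2012). For $p>1/2$ they satisfy (3) with $A=C$.

For $p\le1/2$ we use instead the weights of Lemma 6 in the Appendix. By Lemma 1, they satisfy (3) and (4) with

$$
A=Cn^{(1-2p)/q}(\log n)^5,\qquad b=Cn^{-p/q}. \tag{8}
$$

### 3.3. Monotone covers

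A general monotone cover is not regenerative. For the weights (7), however, it suffices to make the first decision independent of the others. We use a monotone coupling of the kind familiar from Poisson approximation (Barbour *et al.* 1992).

**Lemma 2.** *For every monotone cover there is a counter satisfying (C1) and (C2) for which the weights (7) satisfy (4) with $b=0$.*

*Proof.* We may treat $\Pi$ as observed. Indeed, we can replace it by a single draw from its conditional law given $\mathcal W\cap B_n$. This changes neither the map nor the joint law of $(\Phi,\Pi)$.

Let $\mathcal L$ be the law of $\Pi_0$. Let $\mathcal L^{\rm exp}$ and $\mathcal L^{\rm cov}$ be its conditional laws given $\mathcal E$ and given the complement of $\mathcal E$. Increasing functions of a Poisson process are positively correlated (Last and Penrose 2017, Theorem 20.4). Hence

$$
\mathcal L^{\rm exp}\preceq\mathcal L\preceq\mathcal L^{\rm cov}
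$$

in the stochastic order induced by inclusion.

For a closed partial order on a Polish space, stochastic domination is realized by a Markov kernel that only moves upwards (Kamae *et al.* 1977, Theorem 1). We therefore have two kernels that only add points. The first takes $\mathcal L^{\rm exp}$ to $\mathcal L$, and the second takes $\mathcal L^{\rm exp}$ to $\mathcal L^{\rm cov}$.

The counter of each fracture keeps a private working copy of $\Pi$. It begins by applying the first kernel in the disc about $z_0$. It then counts $z_j$ if $z_j$ is exposed in the current copy, and in that case applies the second kernel in the disc about $z_j$.

Covered tips stay covered, so the counter never needs to know about them. Property (C1) is clear. Property (C2) holds because points added in the disc about $z$ affect exposure only within distance $1$ of $z$.

Given $z_0\in\mathcal W$, the working copy has the unconditional law of $\Pi$ after the first step. So $z_1$ is counted with probability $p$. Whether or not it is counted, the copy afterwards has the law of $\Pi$ given $z_1\notin\mathcal W$. The later decisions are therefore independent of the first.

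For $x\ge t_1$, the generating function $\mathrm E(y^{N(x)}\mid z_0\in\mathcal W)$ thus has the factor $q+py$, which vanishes at $y=-q/p$. For $x<t_1$ we have $N(x)=0$. □

### 3.4. The estimator

Let $N_i$ be the counting function started at the left tip $S_i$. Define

$$
\hat G_n(x)=\frac1p\sum_{i:\,S_i\in\mathcal W\cap B_n}w_{N_i(x)},\qquad V_n=\frac1p\,\#\{i:S_i\in\mathcal W\cap B_n\}.
$$

Our estimator is

$$
\hat F_n(x)=1-\hat G_n(x)/V_n , \tag{9}
$$

truncated to $[0,1]$, with $\hat F_n=0$ if $V_n=0$. It can be made monotone by taking its running maximum, which does not increase its distance to $F$.

We use (9) in two cases. For a Boolean cover and any $p$, we use the dead-time counter. For any other monotone cover with $p>1/2$, we use the counter of Lemma 2. In both cases we may take $A\ge1$, and

$$
A/n+b\le C\delta_n . \tag{10}
$$

## 4. Rate of convergence

The terms of $\hat G_n$ can be dependent over long distances, because a counter follows its line across the whole map. Lemma 3 is a maximal inequality for sums with a dependency graph. Lemma 4 shows that a counter which has passed many tips has usually counted many, so that its weight is small. Lemma 5 combines the two for a fixed configuration of fractures, and Theorem 1 follows by averaging over $\Phi$. Theorem 2 removes the need to know the law of a Boolean cover.

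### 4.1. A fixed configuration of fractures

The colouring argument in the next lemma is standard; see Janson (2004).

**Lemma 3.** *Let $Y_i$ be square integrable random variables indexed by the vertices of a finite graph. Suppose that every family of pairwise non-adjacent variables is independent. Then, for any real numbers $a_i$,*

$$
\mathrm E\sup_x\Big|\sum_{i:\,a_i\le x}(Y_i-\mathrm EY_i)\Big|\le3\Big(\sum_i(1+\deg i)^2\,\mathrm EY_i^2\Big)^{1/2}.
$$

*Proof.* Colour the graph greedily with colours $1,2,\dots$, so that vertex $i$ receives a colour at most $1+\deg i$. Let $v_k$ be the sum of $\mathrm EY_i^2$ over the vertices of colour $k$. Order these vertices by $a_i$. By Doob's inequality they contribute at most $2v_k^{1/2}$. Finally,

$$
\sum_kv_k^{1/2}\le\Big(\sum_kk^{-2}\Big)^{1/2}\Big(\sum_kk^2v_k\Big)^{1/2}. \qquad\square
$$

In the rest of this subsection, expectations are conditional on $\Phi$. For a tip $z\in B_n$, let $m(z)$ be the number of tips in $B_n$ within distance $1$ of $z$, including $z$ itself. Put $\Sigma_\alpha=\sum_z m(z)^\alpha$, where the sum runs over all tips in $B_n$.

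Write $z_{ij}$ and $t_{ij}$ for the tips and distances of Section 3.1 that belong to fracture $i$. Sums over $i$ below are restricted to those $i$ for which $z_{ij}$ exists. Define

$$
\sigma_{ij}=\sum_{l=0}^jm(z_{il}).
$$

For fixed $l$, a tip equals $z_{il}$ for at most one $i$, because collinear fractures are disjoint. Hence it lies in at most $j+1$ of the *strings* $\{z_{i0},\dots,z_{ij}\}$. Hölder's inequality now gives

$$
\sum_i\sigma_{ij}^\alpha\le(j+1)^\alpha\,\Sigma_\alpha,\qquad \alpha\ge1. \tag{11}
$$

**Lemma 4.** *For a monotone cover, a counter satisfying (C2), $j\ge1$ and $\alpha\in\{4,7\}$,*

$$
\mathrm E\big[\mathbf 1\{S_i\in\mathcal W\}(1+N_i(t_{ij}))^{-\alpha}\big]\le C(\sigma_{ij}/j^2)^\alpha .
$$

*Proof.* Join two of $z_{i1},\dots,z_{ij}$ when their distance is at most $1$. In this graph the sum of $1+\deg$ over the vertices is at most $\sigma_{ij}$. By Turán's theorem there are $h\ge j^2/\sigma_{ij}$ of these tips with mutual distances greater than $1$. Their exposures are independent, so the number $\xi$ of them that are exposed is $\mathrm{Bin}(h,p)$.

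Suppose $S_i\in\mathcal W$. By (C2), the exposed tips among $z_{i1},\dots,z_{ij}$ are contained in $1+N_i(t_{ij})$ intervals of length $1$. Therefore

$$
1+N_i(t_{ij})\ge\max(1,\xi)\ge(1+\xi)/2 .
$$

The claim follows from $\mathrm E(1+\xi)^{-\alpha}\le(ph/2)^{-\alpha}+e^{-ph/8}\le Ch^{-\alpha}$. □

**Lemma 5.** *For a monotone cover, a counter satisfying (C1) and (C2), and weights satisfying (3),*

$$
\mathrm E\|\hat G_n-\mathrm E\hat G_n\|\le CA\,\Sigma_9^{1/2},\qquad \mathrm E|V_n-G_n(0)|\le C\,\Sigma_9^{1/2}.
$$

*Proof.* Put $Y_{i0}=w_0\mathbf 1\{S_i\in\mathcal W\}$, and for $j\ge1$ put

$$
Y_{ij}=\mathbf 1\{S_i\in\mathcal W\}\big(w_{N_i(t_{ij})}-w_{N_i(t_{i,j-1})}\big).
$$

Then

$$
p\,\hat G_n(x)=\sum_{j\ge0}\ \sum_{i:\,t_{ij}\le x}Y_{ij},
$$

and the $t_{ij}$ are not random.

Fix $j$. Call $i$ and $i'$ adjacent if their strings contain tips at distance at most $1$ from each other. By (C1), pairwise non-adjacent $Y_{ij}$ are independent. Moreover $1+\deg i\le(j+1)\sigma_{ij}$.

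For $j\ge1$, condition (3) gives

$$
|Y_{ij}|\le CA\,\mathbf 1\{S_i\in\mathcal W\}(1+N_i(t_{ij}))^{-4}.
$$

Lemma 4 with $\alpha=7$ then yields $\mathrm EY_{ij}^2\le CA^2\sigma_{ij}^7j^{-14}$. By Lemma 3 and (11), the expected norm of the $j$th centred sum is at most

$$
CA\Big((j+1)^2j^{-14}\sum_i\sigma_{ij}^9\Big)^{1/2}\le CA\,j^{-3/2}\,\Sigma_9^{1/2}.
$$

This is summable over $j\ge1$.

For $j=0$, Lemma 3 gives the bound $3A\Sigma_2^{1/2}$. The same argument with $w_0$ replaced by $1$ applies to $V_n$, whose mean is $G_n(0)$. □

### 4.2. The upper bound

**Theorem 1.** *Suppose the cover is Boolean, or monotone with $p>1/2$. For every stationary $\Phi$ satisfying (1) and every $n\ge3$,*

$$
\mathrm E\|\hat F_n-F\|\le C\delta_n+\frac{4}{\lambda n^2}\,\mathrm E\|G_n-\lambda n^2\bar F\| . \tag{12}
$$

*In particular, $\mathcal R_n\le C\delta_n$. If $\Phi$ is ergodic and satisfies (1), then $\mathrm E\|\hat F_n-F\|\to0$, whether or not (2) holds.*

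*Proof.* For a tip $z$ in a lattice unit square, $m(z)$ is at most the number of tips in the surrounding $3\times3$ block. By stationarity and (1), $\mathrm E\Sigma_9\le Cn^2$.

By (4),

$$
\|\mathrm E(\hat G_n\mid\Phi)-G_n\|\le b\,G_n(0)+O_n ,
$$

where $O_n$ is the number of fractures that start in $B_n$ and end outside it. We have $\mathrm EG_n(0)=\lambda n^2\le Mn^2$. Since $|B_n\setminus(B_n-xe_\theta)|\le\sqrt2\,nx$, we also have $\mathrm EO_n\le\sqrt2\,\lambda\mu n$. Together with Lemma 5 and (10), this gives

$$
\mathrm E\|\hat G_n-G_n\|+\mathrm E|V_n-G_n(0)|\le C(An+bn^2+n)\le Cn^2\delta_n . \tag{13}
$$

Next,

$$
\lambda n^2\|\hat F_n-F\|\le2\|\hat G_n-\lambda n^2\bar F\|+2|V_n-\lambda n^2| .
$$

If $V_n\ge\lambda n^2/2$, this follows from (9) and the triangle inequality. Otherwise it holds because $\|\hat F_n-F\|\le1$. Combining it with (13) proves (12).

If $\Phi$ is ergodic, the spatial ergodic theorem (Nguyen and Zessin 1979) gives $G_n(x)/n^2\to\lambda\bar F(x)$ in $L^1$ for each $x$, and likewise for the left limits. Monotonicity makes the convergence uniform in $x$. So the last term of (12) tends to zero. □

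### 4.3. An unknown Boolean cover

**Theorem 2.** *There is an estimator $\tilde F_n$, depending on neither $\rho$ nor $M$, such that for every Boolean cover and every $M$,*

$$
\sup_{\Phi\in\mathcal C(M)}\mathrm E\|\tilde F_n-F\|=O(\delta_n).
$$

*Proof.* In this proof constants may depend on $\rho$. We apply (9) to $B_{n/2}$, and use the outer part of the map to estimate the dead times and the weights.

*Estimating the dead times.* Let $B^*$ be the union of the lattice unit squares in $B_n$ at distance more than $2$ from both $B_{n/2}$ and $\partial B_n$. Its area is of order $n^2$. For $0\le t\le1$, put

$$
\hat\gamma_\theta(t)=\frac1{|B^*|}\int_{B^*}\mathbf 1\{z\in\mathcal W,\ z+te_\theta\in\mathcal W\}\,\mathrm dz,\qquad \hat p=\hat\gamma_\theta(0).
$$

The mean of $\hat\gamma_\theta(t)$ is $\gamma_\theta(t)=p\,r(t)\ge p^2$. These statistics are independent of $\Phi$ and of the part of $\Pi$ within distance $1/2$ of $B_{n/2}$.

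The integral over one unit square is Lipschitz in $t$, with constant at most twice the number of points of $\Pi$ within distance $2$ of the square. So $g=\hat\gamma_\theta-\gamma_\theta$ is absolutely continuous. Both $g(0)$ and, for almost every $t$, $g'(t)$ are averages of order $n^2$ centred variables with bounded variance and bounded range of dependence. From $\sup|g|\le|g(0)|+\int_0^1|g'|$ we get

$$
\mathrm E\sup_t|g(t)|^2\le C/n^2,
$$

uniformly in $\theta$.

Substitute $\hat p$ and $\hat\gamma_\theta/\hat p$ for $p$ and $r$ in (5). Truncate to $[0,1]$, take running maxima, and set the value at $t=1$ equal to one. If a denominator vanishes, use any fixed distribution on $[0,1]$. Let $\varepsilon_\theta$ be the larger of the two uniform distances from the resulting distribution functions to $D_0$ and $D_1$. Then $\varepsilon_\theta\le C\sup|g|$, so $\mathrm E\varepsilon_\theta\le C/n$.

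*Estimating the weights.* If $\hat p>1/2+1/\log n$, use (7) with $\hat p$ in place of $p$. Otherwise use Lemma 6 with $\min(\hat p,1/2)$ in place of $p$, choosing any weights if $\hat p=0$.

The event $|\hat p-p|>1/\log n$ has probability $o(1/n)$ and may be ignored. Off this event, for large $n$, the correct type of weights is chosen, and the bounds for $A$ and $b$ change by bounded factors. By (3), the derivative

$$
\frac{\mathrm d}{\mathrm da}\mathrm Ew_{\mathrm{Bin}(K,a)}=K\,\mathrm E\big(w_{\mathrm{Bin}(K-1,a)+1}-w_{\mathrm{Bin}(K-1,a)}\big)
$$

is bounded by $CA$, uniformly in $K$ and in $a\ge p/2$. So the true dead-time counter with the estimated weights satisfies (4), with $b$ increased by at most $CA|\hat p-p|$. This increase has mean $O(A/n)$.

*Comparing the counters.* Condition on $\Phi$ and $\hat\gamma$. The counter with estimated dead times satisfies (C1) and (C2), so Lemma 5 applies to it. It remains to bound the change in bias.

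Generate the true and the estimated dead times as quantiles of the same uniform variables. Suppose that the two counters have agreed so far and have just counted $z_{ij}$, or are starting at $z_{i0}$. The conditional probability that their next dead times treat some tip differently is at most $\varepsilon_{\Theta_i}m(z_{ij})$. From then on, their weights differ by at most $2A(1+N_i(t_{ij}))^{-4}$.

By Lemma 4 with $\alpha=4$, the bias of the weighted sum therefore changes, uniformly in $x$, by at most

$$
CA\sum_i\varepsilon_{\Theta_i}\Big(\sigma_{i0}+\sum_{j\ge1}\sigma_{ij}^5\,j^{-8}\Big).
$$

Averaging over $\hat\gamma$ and using (11) gives at most $CA\Sigma_5/n$, whose mean is at most $CAn$. Thus (13) remains valid for $B_{n/2}$, and the proof of Theorem 1 applies. The unknown factor $1/p$ cancels in (9). □

## 5. Lower bounds

We construct two processes of long segments broken by narrow gaps. They differ in the proportion of segments left unbroken. Lemma 7 in the Appendix lets us do this so that the numbers of visible gaps have almost the same distribution.

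**Theorem 3.** *There is an absolute constant $M_0$ with the following property. For every monotone cover, every $M\ge M_0$ and all large $n$, we have $\mathcal R_n\ge c/n$. If $p<1/2$, then moreover*

$$
\mathcal R_n\ge c\,n^{-p/q}(\log n)^{-15}.
$$

*Both bounds hold already for Poisson cluster processes in which orientation is independent of length and has any prescribed distribution $J$.*

*Proof.* Write $H^2(P,P')=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$. We use Le Cam's two-point bound. If two processes in $\mathcal C(M)$ give maps whose laws have $H\le1/2$, then $\mathcal R_n$ is at least a quarter of the distance between their length distributions.

For the first claim, take Poisson fractures of length $1$ with intensity $1$. Add Poisson fractures of length $2$ with intensity either $1$ or $1+c/n$. Even without a cover, $H^2\le Cc^2$, while the length distributions differ by order $c/n$.

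Now let $p<1/2$, and put

$$
d=3\lceil(\log n)^3\rceil,\qquad a=p+\frac2{\log n},\qquad L=\frac{2a}{1-a}\log n .
$$

Let $\mathcal W^\eta$ be the open $\eta$-neighbourhood of $\mathcal W$. Since $\mathrm P(0\in\partial\mathcal W)=0$, we can choose $\eta\in(0,1/2)$ with $\mathrm P(0\in\mathcal W^\eta)\le p+1/\log n$. Let $P_+$ and $P_-$ be the distributions of Lemma 7 for this $L$.

*The two processes.* Take a Poisson process of *carriers*, which are segments of length $d$ with intensity $1/d$ and orientation distribution $J$. On each carrier place $K$ independent uniform points, where $K$ has law $P_\pm$. Delete the open interval of half-width $\eta$ about each point. The remaining components are fractures. Add an independent Poisson background of fractures of length $1$, with intensity $1$ and orientation distribution $J$. Call the result $\Phi_\pm$. Almost surely, only fractures on the same carrier are collinear.

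*Membership of the class.* Since $P_\pm(k)\le2(1+k)^{-12}$, the first ten moments of $K$ are bounded by absolute constants. Thus $1\le\lambda_\pm\le C$ and $\lambda_\pm\mu_\pm\le2$. The carriers contribute a compound Poisson variable to $T$, with $j$th cumulant at most $\mathrm E(2K+2)^j$. This proves (1).

The $j$th fractures from the left on the carriers form a Poisson segment process of intensity at most $\mathrm P(K\ge j-1)$. By Doob's inequality they contribute at most $2n\,\mathrm P(K\ge j-1)^{1/2}$ to the left-hand side of (2). This is summable in $j$, and the background contributes at most $2n$. Hence $\Phi_\pm\in\mathcal C(M_0)$ for an absolute $M_0$.

*Separation.* The lengths of fractures on broken carriers have no atoms. So

$$
F_\pm\{1\}=1/\lambda_\pm\ge c,\qquad F_\pm\{d\}/F_\pm\{1\}=P_\pm(0)/d .
$$

Corresponding atoms of $F_+$ and $F_-$ differ by at most $2\|F_+-F_-\|$. By Lemma 7,

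$$
\|F_+-F_-\|\ge\frac cd\big(P_+(0)-P_-(0)\big)\ge\frac{c\,e^{-L/2}}{dL^{12}}\ge c\,n^{-p/q}(\log n)^{-15}.
$$

*Indistinguishability.* Reveal $\mathcal W$, the background, and the carriers that meet $B_n$. These have the same joint law under both hypotheses. On each of these carriers, reveal also the gap centres that lie in $\mathcal W^\eta$. The other gaps do not meet $\mathcal W$, so the map is a function of what has been revealed.

Given $\mathcal W$ and the carriers, the observations on different carriers are independent. Suppose that a fraction $\phi$ of a carrier lies in $\mathcal W^\eta$. The number of centres revealed on it is $\mathrm{Bin}(K,\phi)$. Given that number, their positions have the same law under both hypotheses. Further thinning cannot increase $H$. So if $\phi\le a$, Lemma 7 bounds the squared Hellinger distance for this carrier by

$$
Ce^{-L(1-a)/a}=Cn^{-2}.
$$

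Divide a fixed carrier into $d$ unit intervals. Intervals whose indices agree modulo $3$ have independent intersections with $\mathcal W^\eta$. Hoeffding's inequality, applied to each of the three classes, gives

$$
\mathrm P(\phi>a)\le3\exp\{-2(d/3)/(\log n)^2\}\le3n^{-2}.
$$

Since $H^2\le2$ always, each carrier contributes at most $Cn^{-2}$ on average.

The expected number of carriers meeting $B_n$ is at most $(n^2+\sqrt2\,nd)/d$. The squared Hellinger distance is subadditive over independent observations. Hence the laws of the revealed data satisfy $H^2\le C(1/d+1/n)\to0$, and the two-point bound completes the proof. □

Theorems 1 and 3 give the result announced in the Introduction.

**Corollary.** *Let $M\ge M_0$. For every monotone cover, $n\mathcal R_n$ is bounded away from zero and infinity if $p>1/2$, and grows at least like a positive power of $n$ if $p<1/2$. For every Boolean cover,*

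$$
\lim_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=-\min\Big\{1,\frac p{1-p}\Big\}.
$$

We have not determined the logarithmic factor for $p\le1/2$, nor the exact exponent for non-Boolean monotone covers in that range. The processes in Theorem 3 have gaps whose width shrinks with $n$, and the lower bound is not claimed for classes that impose a minimal gap width.

Van Zwet (2004) required of the window only that it be jointly ergodic with $\Phi$. Our last result shows that $F$ as a whole cannot be estimated in that generality.

**Proposition.** *Let $\mathcal W$ be stationary and independent of $\Phi$. Suppose that, almost surely, every segment of length $\ell$ contains a covered subsegment of length $\ell'>0$. Then there are two Poisson cluster processes in some $\mathcal C(M)$ that have different length distributions, but whose maps have the same law for every $n$.*

*Proof.* Take Poisson carriers of length $\ell$. Divide each into equal cells of length at most $\ell'/2$, and call the open middle third of a cell a *site*. In the first process, delete from each carrier a uniformly chosen set of sites of even cardinality. In the second, use odd cardinality. Conditions (1) and (2) follow as above. The first length distribution has an atom at $\ell$ and the second does not.

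Given $\mathcal W$ and the carriers, at least one site on each carrier is entirely covered. In both processes the other sites are deleted independently with probability $1/2$. So the two maps have the same law. □

For example, the cover may consist of thin strips along a uniformly shifted square grid. Its exposed fraction can be arbitrarily close to one.

## Appendix. Inverting binomial thinning

The two lemmas below are explicit variants of the bounds of Polyanskiy *et al.* (2017) for independent erasures. The use of generating functions and of a Möbius map to a half-plane comes from that paper and De *et al.* (2017), following the complex-analytic approach of Moitra and Saks (2013). We give proofs because we also need decay of the weights and moment bounds for the least favourable distributions.

**Lemma 6.** *For $p\le1/2$ and $n\ge3$ there are real numbers $w_k$ that satisfy (3) and*

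$$
\sup_{K\ge0}\big|\mathrm Ew_{\mathrm{Bin}(K,p)}-\mathbf 1\{K=0\}\big|\le b,
$$

*with $A$ and $b$ as in (8). The constants are uniform for $p$ bounded away from zero.*

*Proof.* Put $L=(2p/q)\log n$, $\varepsilon=1/\log n$ and $\beta=1/(2p)+\varepsilon>1$. We use an extrapolation formula of Carleman type:

$$
w_k=\frac1{2\pi \mathrm i}\int_{\mathrm{Re}\,\zeta=\beta}\Big(1-\frac1{p\zeta}\Big)^k e^{L(\zeta-1)+(\zeta-1)^2}\,\frac{\mathrm d\zeta}{\zeta-1}.
$$

These numbers are real, by symmetry. For $\zeta=\beta+\mathrm iy$ we have $|\zeta-1|\ge\varepsilon$ and

$$
\Big|1-\frac1{p\zeta}\Big|^2=1-\frac{2\varepsilon}{p|\zeta|^2},\qquad \big|e^{L(\zeta-1)+(\zeta-1)^2}\big|\le Cn^{(1-2p)/q}e^{-y^2}.
$$

The modulus of the $k$th power is therefore at most

$$
\exp\{-k\varepsilon/(p|\zeta|^2)\}\le C|\zeta|^8\varepsilon^{-4}(1+k)^{-4}.
$$

Integration over $y$ gives (3).

Averaging over $k\sim\mathrm{Bin}(K,p)$ replaces the power by $(1-1/\zeta)^K$. Move the line of integration to $\mathrm{Re}\,\zeta=1/2$, as the Gaussian factor permits. The residue at $\zeta=1$ is $\mathbf 1\{K=0\}$. On the new line $|1-1/\zeta|=1$, so the remaining integral has modulus at most $Ce^{-L/2}=Cn^{-p/q}$. □

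For a distribution $P$ on $\{0,1,\dots\}$, let $P^a$ be the law of $\mathrm{Bin}(K,a)$ when $K$ has law $P$.

**Lemma 7.** *For every $L\ge1$ there are distributions $P_\pm$ with $P_\pm(k)\le2(1+k)^{-12}$ such that, for all $a\in(0,1)$,*

$$
P_+(0)-P_-(0)\ge cL^{-12}e^{-L/2},\qquad H^2(P_+^a,P_-^a)\le(2/a)^{12}e^{-L(1-a)/a}.
$$

*The constant $c$ is absolute.*

*Proof.* Let $P(k)$ be the probability distribution proportional to $(1+k)^{-12}$. For $|y|<1$, define

$$
\Delta_L(y)=\sum_{k\ge0}\Delta_{L,k}\,y^k=(1-y)^{24}\exp\Big\{-L\Big(\frac1{1-y}-\frac12\Big)\Big\}.
$$

The exponential has modulus at most one. Each differentiation costs at most a factor $CL|1-y|^{-2}$. So $\Delta_L$ and its first twelve derivatives are bounded by $CL^{12}$ on the disc. Cauchy's estimates give

$$
|\Delta_{L,k}|\le C_1L^{12}P(k), \tag{14}
$$

with $C_1$ absolute. Letting $y\uparrow1$ shows that $\sum_k\Delta_{L,k}=0$. Hence

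$$
P_\pm(k)=P(k)\pm\frac{\Delta_{L,k}}{2C_1L^{12}}
$$

are probability distributions bounded by $2(1+k)^{-12}$. Since $\Delta_{L,0}=e^{-L/2}$, the first inequality follows.

Thinning replaces $y$ by $1-a+ay$ in a generating function, and

$$
\Delta_L(1-a+ay)=a^{24}e^{-L(1-a)/(2a)}\Delta_{L/a}(y).
$$

By (14) with $L/a$ in place of $L$,

$$
|P_+^a(k)-P_-^a(k)|\le e^{-L(1-a)/(2a)}P(k).
$$

It remains to bound $P^a$ from below. The number $a\binom Kka^k(1-a)^{K-k}$ is the probability that success number $k+1$ in Bernoulli($a$) trials occurs at trial $K+1$. That waiting time has mean $(k+1)/a$, so it is at most $2(k+1)/a$ with probability at least $1/2$. Consequently

$$
P_+^a(k)+P_-^a(k)=2P^a(k)\ge(a/2)^{12}P(k).
$$

The second inequality now follows from

$$
H^2(P_+^a,P_-^a)\le\sum_k\frac{(P_+^a(k)-P_-^a(k))^2}{P_+^a(k)+P_-^a(k)}. \qquad\square
$$
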